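# The Hessian–Vector Product Complexity of Blockwise Cubic Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Blockwise cubic Newton methods minimize one cubic model for each of $B$ parameter blocks. A Hessian–vector product (HVP) passes through the whole network even when only one block is wanted. Solving the models one at a time therefore costs about $B\sqrt\kappa$ HVPs, where the shifted block Hessians have spectra in $[\mu,\Lambda]$ and $\kappa=\Lambda/\mu$. We determine how much of the factor $B$ can be saved by sharing HVPs among blocks. We assume exact arithmetic, allow arbitrarily large blocks, and supply lower bounds on the cubic shifts that make each block at least $\mu I$.

Suppose all models are formed at one point and the off-block part of the Hessian $H$ has norm at most $\delta$. For $\kappa\ge100$, $\delta\ge30\sqrt B\,\mu$ and $\varepsilon\le1/\kappa$, the randomized complexity of computing the steps to relative error $\varepsilon$ is
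$$\Theta\Big(\min\big\{B\sqrt\kappa,\ \sqrt\kappa+B^{3/4}\sqrt{\delta/\mu}\big\}\log\tfrac1\varepsilon\Big).$$
The lower bound covers every adaptive algorithm, and a recurrence with a constant number of vectors attains it. For $\delta=\Lambda$ and $\kappa\ge100B$, the cost of blocking is thus a factor $B^{3/4}$. This factor falls to $B^{1/2}$ if $0\preceq H\preceq\Lambda I$ and the shifts are at least $\mu$. For deterministic algorithms on general $H$ it remains $B$, up to powers of $\log B$. Finally, the sequential sweep of ARC-block, which refreshes the gradient after every block, needs $\Omega(B\sqrt\kappa)$ HVPs at constant accuracy once $\kappa$ is large and $\delta\ge7\Lambda\kappa^{-1/4}$, even with randomization.

## 1 Introduction

Cubic regularization (Nesterov and Polyak, 2006; Cartis et al., 2011) can be run with HVPs as the only access to curvature. The ARC-block optimizer of Podorozhny (2026) applies it to each parameter tensor separately, with a separate cubic constant. This paper asks how many HVPs such block steps require.

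**The cost of a sweep.** Podorozhny bounds the Lanczos depth for one block by $L=\mathcal O(\sqrt\kappa\log(1/\varepsilon_{\rm rel}))$, where $\varepsilon_{\rm rel}$ is the accuracy of the block solve. In that implementation an HVP costs a full backward pass whatever the block size, so a sweep costs $\mathcal O(BL)$ passes. A product with the full Hessian returns a vector in every block, and the sweep keeps only one of them. It is not evident that the factor $B$ is necessary.

**Lower bounds for one system.** The dependence on $\kappa$ is understood for a single block. Nemirovski and Yudin (1983) treat deterministic minimization of quadratics, and Carmon and Duchi (2018) treat the cubic subproblem. Simchowitz (2018) and Braverman et al. (2020) obtain randomized lower bounds from random matrices. Dereziński et al. (2026) and Shamir (2026) obtain randomized bounds for linear systems that include the factor $\log(1/\varepsilon)$. These results do not say whether one query can advance many diagonal blocks at once.

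**Variance reduction and related work.** If $D$ multiplies each block by an independent random sign, then $\mathbb E[DHD]$ is the block diagonal of $H$. This identity underlies diagonal estimation (Bekas et al., 2007), and Podorozhny uses it to prove a norm inequality. It turns the block steps into a finite sum problem.

For sums of $m$ non-convex terms, the factor $m^{3/4}$ appears in upper bounds of Shalev-Shwartz (2016), Garber et al. (2016) and Allen-Zhu (2018b), and under Hessian similarity in Khaled and Jin (2023). Lower bounds with this factor are known under average smoothness (Zhou and Gu, 2019; Zhou, 2026). Woodworth and Srebro (2016) give the factors $m^{1/2}$ and $m$ for randomized and deterministic algorithms on convex terms. These lower bounds do not transfer to block steps. They place different information in different terms, whereas all terms $DHD$ are known conjugates of one matrix.

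**Approach.** Our main hard instance is a dense symmetric Gaussian matrix. We charge a unit query $v$ to block $b$ in the amount $\|P_bv\|^2$, where $P_b$ projects onto that block. The charges of one query sum to one. Suppose block $b$ has received total charge $\ell$. We prove that any unit vector the algorithm can produce has squared overlap at most $\ell^j/j!+o(1)$ with the degree-$j$ Chebyshev vector of that block. Spreading queries over many blocks therefore gains only a constant factor in depth.

The proof uses Gaussian conditioning (Bolthausen, 2014; Simchowitz et al., 2018) and Voiculescu's (1991) description of large Gaussian matrices by operators on words. To our knowledge, the overlap bound and its consequences are new.

### 1.1 Contributions

All results use the oracle model and Assumption 2.1 below.

- **The randomized complexity of simultaneous steps.** Theorem 3.1 gives upper and lower bounds in $B$, $\kappa$, $\delta$ and $\varepsilon$ when $\kappa\ge30$ and $\delta\ge30\sqrt B\mu$. They match up to constants for $\varepsilon\le\min\{1/100,1/\kappa\}$.
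- **Positive semidefinite curvature.** If $0\preceq H\preceq\Lambda I$, the shifts are at least $\mu$, and $\kappa\ge60B$, the optimal factor is $\sqrt B$ (Theorem 3.2).
- **Two obstructions to sharing.** At $\delta=\Lambda$ and large $\kappa$, deterministic algorithms save at most logarithmic factors (Theorem 3.3). A sweep with fresh gradients needs $\Omega(B\sqrt\kappa)$ HVPs even with randomization (Theorem 3.4).
- **An optimal recurrence.** Algorithm 1 attains the upper bound of Theorem 3.1. It stores no basis and runs no outer iteration on the shifts.

## 2 Background

### 2.1 Problem setting

Partition the coordinates of $\mathbb R^n$ into $B$ blocks with projectors $P_1,\dots,P_B$. For a symmetric matrix $H$, let $H_b$ be its $b$th diagonal block, and put
$$A=\sum_bP_bHP_b,\qquad E=H-A.$$
Given $g\in\mathbb R^n$ and constants $M_b>0$, block $b$ has the cubic model
$$m_b(s)=\langle g_b,s\rangle+\tfrac12\langle H_bs,s\rangle+\tfrac{M_b}6\|s\|^3 .$$
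A vector $s_b^\star$ is a global minimizer exactly when
$$(H_b+\lambda_b^\star I)s_b^\star=-g_b,\qquad \lambda_b^\star=\tfrac{M_b}2\|s_b^\star\|,\qquad H_b+\lambda_b^\star I\succeq0. \tag{1}$$
It is unique if the last matrix is positive definite (Cartis et al., 2011, Theorem 3.1).

We call $s^\star=(s_1^\star,\dots,s_B^\star)$ the *simultaneous step*. The *sequential step* is defined in the same way, with $g_b$ replaced by the fresh gradient $g_b+\sum_{a<b}P_bHs_a^\star$. It is one exact Phase B sweep of ARC-block on the objective $\langle g,x\rangle+\frac12\langle Hx,x\rangle$, started at zero. On a quadratic objective every trial passes the ratio test.

**Assumption 2.1 (Admissible instances).** Numbers $\underline\lambda_b\in[0,\lambda_b^\star]$ are given, and
$$H_b+\underline\lambda_bI\succeq\mu I,\qquad H_b+\lambda_b^\star I\preceq\Lambda I,\qquad\|E\|\le\delta .$$

Here $\mu>0$, and $\kappa=\Lambda/\mu$ bounds the effective condition number of every block. The number $\underline\lambda_b$ plays the role of the lower shift in Podorozhny's degree bound.

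An algorithm knows all the data except $H$. It chooses vectors $v$ adaptively and receives $Hv$ exactly. Its memory and other computation are unrestricted. It must return $s$ with
$$\|s-s^\star\|\le\varepsilon\|s^\star\|, \tag{2}$$
with probability at least $2/3$ if it is randomized. The *complexity* is the smallest query budget that suffices on all admissible instances, for all block sizes. A value or gradient of the quadratic objective can be obtained from one HVP, so the lower bounds cover those queries too.

### 2.2 The block steps as one strongly convex problem

Let $Q=A+\sum_b\underline\lambda_bP_b-\mu I$ and $F=q+\psi$, where
$$q(s)=\langle g,s\rangle+\tfrac12\langle Qs,s\rangle,\qquad 
\psi(s)=\tfrac\mu2\|s\|^2+\sum_b\int_0^{\|s_b\|}t\big(\tfrac{M_b}2t-\underline\lambda_b\big)_+dt .$$
The function $F$ is separable across blocks, and
$$\nabla_bF(s)=g_b+H_bs_b+\max\big\{\underline\lambda_b,\tfrac{M_b}2\|s_b\|\big\}s_b. \tag{3}$$

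**Lemma 2.2 (Convex reformulation).** *If $H_b+\underline\lambda_bI\succeq\mu I$ for all $b$, then $q$ is convex and $\psi$ is $\mu$-strongly convex. If block $b$ of the minimizer of $F$ satisfies $M_b\|s_b\|/2\ge\underline\lambda_b$, it is the unique minimizer of $m_b$. On an admissible instance, the simultaneous step minimizes $F$, we have $0\preceq Q\preceq\Lambda I$, and $F(0)-F(s^\star)\le\Lambda\|s^\star\|^2$.*

## 3 The Complexity of Block Steps

This section states the main results, and Appendix A proves them. The constants $c_0,C_0>0$ are universal.

### 3.1 Randomized algorithms

**Theorem 3.1 (Simultaneous steps).** *Let $\kappa\ge30$, $\delta\ge30\sqrt B\,\mu$ and $0<\varepsilon\le1/100$. Put*
$$\Psi=\min\big\{B\sqrt\kappa,\ \sqrt\kappa+B^{3/4}\sqrt{\delta/\mu}\big\}.$$
*The randomized complexity of the simultaneous step lies between $c_0\Psi\log(1/\varepsilon)$ and $C_0\Psi\log(\kappa/\varepsilon)$.*

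Within this range there are two thresholds. For $\delta\le\Lambda B^{-3/2}$, all the blocks together cost a constant times one block. For $\delta\ge\sqrt B\Lambda$, solving the blocks separately is optimal. Between these values, the cost grows as $\sqrt\delta$.

### 3.2 Positive semidefinite curvature

The next result applies, for example, to Gauss–Newton matrices.

**Theorem 3.2 (Positive semidefinite case).** *Let $\kappa\ge60B$, $\delta=\Lambda$ and $0<\varepsilon\le1/100$. Restrict to admissible instances with $0\preceq H\preceq\Lambda I$ and $\underline\lambda_b=\mu$. The randomized complexity of the simultaneous step lies between $c_0\sqrt{B\kappa}\log(1/\varepsilon)$ and $C_0\sqrt{B\kappa}\log(\kappa/\varepsilon)$.*

For such a matrix, an unblocked cubic step with shift in $[\mu,\Lambda]$ costs $\mathcal O(\sqrt\kappa\log(\kappa/\varepsilon))$ HVPs. Discarding the off-block curvature thus raises the worst case cost by a factor $\sqrt B$.

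### 3.3 Deterministic algorithms

**Theorem 3.3 (Deterministic complexity).** *Let $B\ge2$, $K=\lceil\log_2B\rceil$, $\kappa\ge30$, $\delta\ge84K\mu$ and $0<\varepsilon\le1/100$. The deterministic complexity of the simultaneous step is at most $C_0B\sqrt\kappa\log(\kappa/\varepsilon)$ and at least*
$$c_0\,\frac BK\sqrt{\frac{\min\{\Lambda,\delta/K\}}\mu}\,\log\frac1\varepsilon .$$

### 3.4 Sweeps with fresh gradients

**Theorem 3.4 (Sequential steps).** *Let $\kappa\ge30$, $\delta\ge7\Lambda\kappa^{-1/4}$ and $0<\varepsilon\le1/5$. The randomized complexity of the sequential step exceeds $B\sqrt\kappa/31-1$. This holds even for block tridiagonal $H$.*

Hence, in ARC-block's count $\mathcal O(B\sqrt\kappa\log(1/\varepsilon_{\rm rel}))$, only the logarithm can be improved by a method that reproduces the exact sweep. The gains of Theorems 3.1 and 3.2 require changing the sweep.

## 4 A Subsolver with Shared Products

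**Algorithm 1.** Choose an integer epoch length $N\ge1$ and set
$$\frac1\tau=\max\Big\{N,\ \sqrt{2\kappa},\ \big(2\delta N\sqrt{N-1}/\mu\big)^{1/2}\Big\},\qquad\alpha=\frac\mu\tau,\qquad\beta=\frac\alpha N .$$
Start from $x=a=0$, repeat the following epoch, and return $a$.

1. Compute $Qx$ and $Qa$ with $2B$ HVPs. Set $x_0=\bar x_0=x$ and $z_0=a$.
2. For $k=0,\dots,N-1$, draw $D_k=\sum_b\sigma_{k,b}P_b$ with independent uniform signs $\sigma_{k,b}$, and compute
$$\begin{aligned}
y_k&=(1-\tau)x_k+\tau z_k,\qquad \bar x_{k+1}=(1-\tau)\bar x_k+\tau a,\\
G_k&=g+Q\bar x_{k+1}+(D_kHD_k+Q-A)(y_k-\bar x_{k+1}),\\
z_{k+1}&=\arg\min_u\ \langle G_k,u\rangle+\psi(u)+\tfrac\alpha2\|u-z_k\|^2+\tfrac\beta2\|u-a\|^2,\\
x_{k+1}&=(1-\tau)x_k+\tau z_{k+1}.
\end{aligned}$$
3. Replace $x$ and $a$ by
$$x^+=\frac{(1/\tau-1)x_N+\sum_{k=1}^Nx_k}{1/\tau-1+N},\qquad a^+=\frac{\alpha z_N+(\beta+\mu)\sum_{k=1}^Nz_k}{2\alpha+N\mu}.$$

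Three design decisions determine the cost.

*(a) One HVP serves every block.* The matrix $Q-A$ is known, and $Q\bar x_{k+1}$ is a combination of $Qx$ and $Qa$. An inner iteration therefore needs one HVP. The minimization that defines $z_{k+1}$ reduces to a scalar equation of degree at most two in each block.

*(b) The reference point moves.* The estimator $G_k$ is a control variate in the style of Johnson and Zhang (2013). Its reference $\bar x_{k+1}$ follows the path that the iterates would take if $z_k$ stayed at $a$. Only the deviation from that path creates noise.

*(c) An anchor controls the deviation.* The second proximal term is similar to that of gradient sliding (Lan, 2016). It supplies the decrease that absorbs the noise.

**Proposition 4.1 (Convergence of Algorithm 1).** *On an admissible instance, after $i$ epochs,*
$$\mathbb E\|a-s^\star\|^2\le2\kappa\,(1+N\tau/2)^{-i}\|s^\star\|^2,$$
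*where $s^\star$ is the simultaneous step. For $\varepsilon\le1/2$, the choice $N=B$ achieves (2) with probability at least $2/3$ using*
$$\mathcal O\Big(\big(B+\sqrt\kappa+B^{3/4}\sqrt{\delta/\mu}\big)\log(\kappa/\varepsilon)\Big)$$
*HVPs. The choice $N=1$ is deterministic and uses $\mathcal O(B\sqrt\kappa\log(\kappa/\varepsilon))$ HVPs.*

## 5 Conclusion and Limitations

In the ill-conditioned regime with coupling $\delta=\Lambda$, a blockwise cubic step costs a factor $B^{3/4}$ more than a single solve. The factor is $B^{1/2}$ for the positive semidefinite class. On general Hessians, a polynomial improvement over $B$ requires both randomization and models formed at a common point.

The complexity for $\delta<30\sqrt B\mu$ remains open, as do the logarithmic gaps in our bounds. The randomized lower bounds take the block dimension to infinity without a quantitative estimate. All lower bounds concern black-box HVPs and the approximation of exact steps. They do not constrain methods that inspect the network's computation graph, or methods that only seek some sufficient decrease. We make no claim about training quality. Podorozhny reports a substantial loss from stale gradients in one ablation, so a cheaper simultaneous step need not give a better optimizer.

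## Reproducibility Statement

This paper has no experiments. Apart from elementary inequalities, the proofs use three published results: the characterization (1), the limiting norm of a symmetric Gaussian matrix, and the convergence theorem for Katyusha. Each is stated where it is used.

## Appendix A. Deferred Proofs

### A.1 Upper bounds

*Proof of Lemma 2.2.* The hypothesis gives $Q\succeq0$. The integrand defining $\psi$ is non-negative and non-decreasing, so each integral is a convex function of $s_b$. If $M_b\|s_b\|/2\ge\underline\lambda_b$, then (3) vanishes exactly when (1) holds, and the shifted matrix is positive definite. This proves both statements about minimizers.

Admissibility gives $Q\preceq\Lambda I$. Since $F(0)=0$ and $F(s)\ge\langle g,s\rangle$,
$$F(0)-F(s^\star)\le-\langle g,s^\star\rangle=\sum_b\langle(H_b+\lambda_b^\star I)s_b^\star,s_b^\star\rangle\le\Lambda\|s^\star\|^2.\qquad\square$$

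*Proof of Proposition 4.1.* Write $\phi(x)=F(x)-F(s^\star)$ and $\chi(z)=\frac12\|z-s^\star\|^2$. Since $D_kAD_k=A$,
$$G_k=\nabla q(y_k)+\zeta_k,\qquad\zeta_k=D_kED_k(y_k-\bar x_{k+1}).$$
The diagonal blocks of $E$ vanish, so $\zeta_k$ has conditional mean zero. Also $\|\zeta_k\|\le\delta\|y_k-\bar x_{k+1}\|$.

We have $x_{k+1}-y_k=\tau(z_{k+1}-z_k)$. Smoothness of $q$ and convexity of $q$ and $\psi$ give
$$\tfrac1\tau\phi(x_{k+1})\le(\tfrac1\tau-1)\phi(x_k)+\langle\nabla q(y_k),z_{k+1}-s^\star\rangle+\psi(z_{k+1})-\psi(s^\star)+\tfrac{\Lambda\tau}2\|z_{k+1}-z_k\|^2 .$$
The objective defining $z_{k+1}$ is $(\alpha+\beta+\mu)$-strongly convex. Comparing its values at $z_{k+1}$ and $s^\star$ gives
$$\begin{aligned}\langle G_k,z_{k+1}-s^\star\rangle+\psi(z_{k+1})-\psi(s^\star)\le{}&\alpha\chi(z_k)+\beta\chi(a)-(\alpha+\beta+\mu)\chi(z_{k+1})\\&-\tfrac\alpha2\|z_{k+1}-z_k\|^2-\tfrac\beta2\|z_{k+1}-a\|^2 .\end{aligned}$$
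Combine these inequalities. Use $\Lambda\tau\le\alpha/2$ and
$$-\langle\zeta_k,z_{k+1}-z_k\rangle\le\tfrac1\alpha\|\zeta_k\|^2+\tfrac\alpha4\|z_{k+1}-z_k\|^2 .$$
The result is
$$\begin{aligned}\tfrac1\tau\phi(x_{k+1})+(\alpha+\beta+\mu)\chi(z_{k+1})\le{}&(\tfrac1\tau-1)\phi(x_k)+\alpha\chi(z_k)+\beta\chi(a)\\&+\tfrac1\alpha\|\zeta_k\|^2-\tfrac\beta2\|z_{k+1}-a\|^2-\langle\zeta_k,z_k-s^\star\rangle .\end{aligned} \tag{4}$$
The last term has mean zero.

Let $Z=\sum_{j=1}^N\|z_j-a\|^2$. The recurrences give $x_k-\bar x_k=\tau\sum_{j=1}^k(1-\tau)^{k-j}(z_j-a)$. Since $z_0=a$,
$$\|y_k-\bar x_{k+1}\|=\|(1-\tau)(x_k-\bar x_k)+\tau(z_k-a)\|\le2\tau\sum_{j=1}^k\|z_j-a\|\le2\tau\sqrt{kZ}.$$
By the choice of $\tau$,
$$\frac1\alpha\sum_{k=0}^{N-1}\|\zeta_k\|^2\le\frac{2\delta^2\tau^2N(N-1)}\alpha Z\le\frac\beta2Z .$$

Sum (4) over the epoch and apply convexity to the averages $x^+$ and $a^+$. Conditionally on $(x,a)$, this gives
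$$\mathbb E\big[(\tfrac1\tau-1+N)\phi(x^+)+(2\alpha+N\mu)\chi(a^+)\big]\le(\tfrac1\tau-1)\phi(x)+2\alpha\chi(a).$$
So $V=(1-\tau)\phi(x)+2\mu\chi(a)$ satisfies $(1+N\tau/2)\,\mathbb EV^+\le V$. Initially $V\le2\Lambda\|s^\star\|^2$, and always $V\ge\mu\|a-s^\star\|^2$. This proves the rate.

Since $N\tau\le1$, Markov's inequality gives (2) after $\mathcal O((N\tau)^{-1}\log(\kappa/\varepsilon))$ epochs. Each costs at most $2B+N$ HVPs. For $N=1$ we have $y_0=\bar x_1$, so the signs play no role. $\square$

Proposition 4.1 gives the upper bound of Theorem 3.3. It also gives that of Theorem 3.1, where $B\le B^{3/4}\sqrt{\delta/\mu}$.

*Proof of the upper bound in Theorem 3.2.* Take a Hadamard matrix $(h_{ib})$ whose order $m$ is a power of two in $[B,2B)$. Put $D_i=\sum_{b\le B}h_{ib}P_b$. Orthogonality of the columns gives $Q=A=\frac1m\sum_iD_iHD_i$. Thus $q$ is an average of $m$ convex $\Lambda$-smooth functions, and a gradient of any one costs one HVP.

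For such an average plus a $\mu$-strongly convex term $\psi$, Katyusha reduces the expected objective gap by a factor $R\ge2$ with $\mathcal O((m+\sqrt{m\Lambda/\mu})\log R)$ component gradients (Allen-Zhu, 2018a, Theorem 2.1). Take $R=6\kappa/\varepsilon^2$, and apply Lemma 2.2 and Markov's inequality. $\square$

### A.2 Adaptive queries to a Gaussian matrix

Fix finitely many blocks, each of dimension $d$. Let $W$ be symmetric with independent centered Gaussian entries on and above the diagonal. The variance is $2/d$ on the diagonal and $1/d$ off it.

Only $d$ tends to infinity. We write $o(1)$ for a scalar or vector whose norm tends to zero in probability, and "whp" for probability tending to one. A principal submatrix of $W$ on $m$ blocks has norm $2\sqrt m+o(1)$ (Bai and Yin, 1988).

For each $d$, fix a deterministic algorithm that makes $T$ products with $W$, with $T$ independent of $d$. By Gram–Schmidt, we may assume that its queries $v_1,\dots,v_T$ are orthonormal. A redundant query is replaced by a new direction chosen from the earlier queries alone. Let $\mathcal F_t$ be generated by the first $t$ answers, so that $v_t$ is $\mathcal F_{t-1}$-measurable.

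A *word* $w$ is a non-empty finite sequence of block labels. Its length is $|w|$, and $w^-$ is $w$ without its last letter. Fix a unit vector $e_b$ in each block, and define
$$u_b=e_b,\qquad u_{wb}=P_b(Wu_w-u_{w^-}),$$
with $u_{w^-}=0$ when $|w|=1$. Each $u_w$ lies in the block named by its last letter, and
$$Wu_w=u_{w^-}+\sum_bu_{wb}. \tag{5}$$
For a word that repeats one letter, this is the Chebyshev recurrence of the second kind in that block.

For $0\le t\le T$, define
$$C_w(t)=1\ \text{ if }|w|=1,\qquad C_{wb}(t)=\sum_{i\le t}\langle v_i,u_w\rangle^2 .$$
The next lemma shows that $C_w(t)$ bounds the part of $u_w$ available after $t$ queries.

**Lemma A.1 (Overlap with word vectors).** *For fixed words, the following hold.*

1. *$\langle u_w,u_{w'}\rangle=\mathbf 1\{w=w'\}+o(1)$.*
2. *If $w$ ends in $b$ and $y$ is bounded and $\mathcal F_t$-measurable, then $\langle y,u_w\rangle^2\le\|P_by\|^2C_w(t)+o(1)$.*
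3. *If $v_1,\dots,v_{t'}$ are $\mathcal F_t$-measurable, then $C_{wb}(t')\le C_w(t)+o(1)$.*

*Proof.* Let $J$ bound the lengths of the words involved. After time $T$, extend the algorithm by querying every $u_w$ with $|w|\le J$, in order of length. After orthonormalization this gives a fixed number $T'$ of queries whose span contains all these vectors.

Let $\Pi_t$ project onto the orthogonal complement of $v_1,\dots,v_t$. Given $\mathcal F_t$, the matrix $\Pi_tW\Pi_t$ has the law of $\Pi_tW'\Pi_t$ for an independent copy $W'$. To see this by induction, complete $v_t$ to an $\mathcal F_{t-1}$-measurable orthonormal basis of the range of $\Pi_{t-1}$. By orthogonal invariance, the compression of $W$ has independent Gaussian entries in this basis, up to symmetry. The new answer reveals only its first row and column.

Put $\xi_t=\Pi_tWv_t$, $\xi_{t,b}=P_b\xi_t$ and $\omega_t=\langle v_t,Wv_t\rangle$. Given $\mathcal F_{t-1}$, we have $\xi_t\sim N(0,\Pi_t/d)$ and $\omega_t\sim N(0,2/d)$. Hence $\omega_t=o(1)$, $\|\xi_{t,b}\|=1+o(1)$, and
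$$\langle\xi_{t,b},y\rangle=o(1)\quad\text{for every $\mathcal F_{t-1}$-measurable $y$ bounded in probability.} \tag{6}$$
In particular, the vectors $e_b$ and $\xi_{t,b}$ are orthonormal up to $o(1)$.

By symmetry of $W$,
$$Wv_t=\xi_t+\omega_tv_t+\sum_{i<t}\langle\xi_i,v_t\rangle v_i .$$
Also $\xi_i\perp v_t$ for $i\ge t$. So every $x$ in the span of the queries that is bounded in probability satisfies
$$Wx=\sum_{t\le T'}\langle v_t,x\rangle\xi_t+\sum_{t\le T'}\langle\xi_t,x\rangle v_t+o(1). \tag{7}$$

We claim that, for $|w|\le J$,
$$u_{wb}=\sum_{t\le T'}\langle v_t,u_w\rangle\xi_{t,b}+o(1). \tag{8}$$
By (7), it is enough to show that $\sum_t\langle\xi_t,u_w\rangle v_t=u_{w^-}+o(1)$. For $|w|=1$ this follows from (6). For longer $w$, the induction hypothesis gives $\langle\xi_t,u_w\rangle=\langle v_t,u_{w^-}\rangle+o(1)$, and $u_{w^-}$ lies in the span of the queries. This proves (8).

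Equation (8) gives $\langle u_{wb},e_{b'}\rangle=o(1)$ and
$$\langle u_{wb},u_{w'b'}\rangle=\mathbf 1\{b=b'\}\langle u_w,u_{w'}\rangle+o(1).$$
Part 1 follows by induction.

Now let $w$ end in $b$. Put $\hat u=e_b$ if $|w|=1$, and $\hat u=\sum_{i\le t}\langle v_i,u_{w^-}\rangle\xi_{i,b}$ otherwise. Then $\hat u$ lies in block $b$, and $\|\hat u\|^2=C_w(t)+o(1)$. By (6) and (8), every bounded $\mathcal F_t$-measurable $y$ satisfies
$$\langle y,u_w\rangle=\langle y,\hat u\rangle+o(1).$$
Part 2 follows from Cauchy–Schwarz. Part 3 follows from Bessel's inequality, applied to $\hat u$ and $v_1,\dots,v_{t'}$. $\square$

We identify the cubic steps by computing in a limit space. Consider the Hilbert space with orthonormal basis $(\mathbf u_w)$ indexed by words. Let $\mathbf P_b$ project onto the words ending in $b$, and define $\mathbf W$ by the relation (5). This is the adjacency operator of a forest of bounded degree, so it is bounded.

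For $\mathbf x=\sum_w\mathbf x_w\mathbf u_w$, put $x^J=\sum_{|w|\le J}\mathbf x_wu_w$. For a random vector $x$, write $x\rightsquigarrow\mathbf x$ if, for each $\eta>0$ and every sufficiently large fixed $J$, we have $\|x-x^J\|\le\eta$ whp. By Lemma A.1(1), this implies
$$\|x\|=\|\mathbf x\|+o(1),\qquad\langle x,u_w\rangle=\mathbf x_w+o(1).$$
The relation $\rightsquigarrow$ respects linear combinations and the projectors. By (5) and the bound on $\|W\|$, it also respects multiplication by $W$.

**Lemma A.2 (Limit of a cubic step).** *Let $H_b$ be a fixed polynomial in $W$ and the projectors, and let $\mathbf H_b$ be the same polynomial in their bold versions. Suppose that $H_b+\underline\lambda_bI\succeq\mu I$ whp and that $g_b\rightsquigarrow\mathbf g$. Suppose also that $\mathbf x=\mathbf P_b\mathbf x$ satisfies*
$$(\mathbf H_b+\lambda)\mathbf x=-\mathbf g,\qquad\lambda=\tfrac{M_b}2\|\mathbf x\|>\underline\lambda_b .$$
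*Then $s_b^\star\rightsquigarrow\mathbf x$ and $\lambda_b^\star=\lambda+o(1)$.*

*Proof.* Let $s_b$ be the zero of (3), and let $\mathbf x^J$ be the truncation of $\mathbf x$ to lengths at most $J$. Strong convexity gives, whp,
$$\mu\|s_b-x^J\|\le\|\nabla_bF(x^J)\|=\Big\|\mathbf g+\mathbf H_b\mathbf x^J+\max\big\{\underline\lambda_b,\tfrac{M_b}2\|\mathbf x^J\|\big\}\mathbf x^J\Big\|+o(1).$$
The deterministic norm on the right tends to zero as $J\to\infty$. Thus $s_b\rightsquigarrow\mathbf x$, and $M_b\|s_b\|/2>\underline\lambda_b$ whp. Lemma 2.2 then identifies $s_b$ with $s_b^\star$. $\square$

In the next lemma, $0$ labels an optional auxiliary block, and powers denote repetition of letters.

**Lemma A.3 (Charging queries to blocks).** *Let $\frac12\le\rho<1$. Let $w(b,j)$ be $b^{j+1}$ for all $b,j$, or let it be $b(0b)^j$ for all $b,j$. Suppose that, with fixed signs,*
$$s_b^\star\rightsquigarrow\sum_{j\ge0}\pm\rho^j\mathbf u_{w(b,j)},\qquad b=1,\dots,B .$$
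*If an $\mathcal F_T$-measurable output satisfies (2) with probability bounded away from zero, then $48\varepsilon\ge\rho^{24T/B}$.*

*Proof.* Put $\pi_{t,b}=\|P_bv_t\|^2$ and $\ell_b=\sum_{t\le T}\pi_{t,b}$. Then $\sum_b\ell_b\le T$. For both families of words,
$$C_{w(b,j+1)}(t)\le\sum_{i\le t}\langle v_i,u_{w(b,j)}\rangle^2+o(1)\le\sum_{i\le t}\pi_{i,b}\,C_{w(b,j)}(i-1)+o(1).$$
For the first family, the first inequality is the definition of $C$. For the second, it is Lemma A.1(3) with $t'=t$. The second inequality is Lemma A.1(2). Iterating from $C_{w(b,0)}=1$ gives
$$C_{w(b,j)}(T)\le\sum_{i_1<\dots<i_j\le T}\pi_{i_1,b}\cdots\pi_{i_j,b}+o(1)\le\frac{\ell_b^{\,j}}{j!}+o(1). \tag{9}$$

Let $\ell=2T/B$. At least $B/2$ blocks have $\ell_b\le\ell$, and we call these blocks light. Put $k=\lceil12\ell\rceil+3$ and $r=(1-\rho^2)^{-1/2}$. Then
$$\Big(\sum_{j\ge k}\frac{\ell^j}{j!}\Big)^{1/2}\le\big(16^{-k}e^{16\ell}\big)^{1/2}\le\rho^k2^{-k}e^{8\ell}\le\frac{\rho^k}8 .$$
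Choose $J$ so that $\big(\sum_{j=k}^J\rho^{2j}\big)^{1/2}\ge\frac34r\rho^k$.

Let $s$ be the output and let $b$ be light. Suppose first that $\|s_b\|\le2r$. Apply Bessel's inequality on the asymptotically orthonormal vectors $u_{w(b,j)}$, $k\le j\le J$. With (9) and Lemma A.1(2), applied to $s_b\mathbf 1\{\|s_b\|\le2r\}$, it gives
$$\|s_b-s_b^\star\|\ge\tfrac34r\rho^k-2r\cdot\tfrac18\rho^k-o(1)=\tfrac12r\rho^k-o(1).$$
If $\|s_b\|>2r$, the same bound holds because $\|s_b^\star\|=r+o(1)$.

Since $\|s^\star\|=r\sqrt B+o(1)$, the relative error is at least $\rho^k/\sqrt8-o(1)$. Therefore
$$\varepsilon\ge\rho^k/3\ge\rho^{24T/B+4}/3\ge\rho^{24T/B}/48.\qquad\square$$

### A.3 Randomized lower bounds

Each construction below is admissible whp, and the data given to the algorithm do not depend on $W$. A valid randomized algorithm thus succeeds with probability at least $2/3-o(1)$. For each $d$ we fix its random choices so that this remains true, and then apply Appendix A.2.

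For a scale $\gamma\ge6\mu$, define $\rho\in[\frac12,1)$ and $r$ by
$$\gamma(\rho+\rho^{-1}-2)=3\mu,\qquad r=(1-\rho^2)^{-1/2}.$$
The inequality $2\cosh t-2\ge t^2$ gives
$$\ln(1/\rho)\le\sqrt{3\mu/\gamma}. \tag{10}$$
The indefinite constructions use
$$\lambda=2\gamma+3\mu=\gamma(\rho+\rho^{-1}),\qquad\underline\lambda_b=2\gamma+2\mu,\qquad M_b=2\lambda/r. \tag{11}$$
With these values, the conditions of Assumption 2.1 on block $b$ hold whenever
$$\gamma\le\Lambda/5,\qquad\|H_b\|\le2\gamma+\mu,\qquad|\lambda_b^\star-\lambda|\le\mu. \tag{12}$$

Let $\mathbf S_b$ be the isometry $\mathbf u_w\mapsto\mathbf u_{wb}$. Let $\mathbf z$ be a unit vector supported on words in which $b$ occurs only as the last letter, and does occur there. The vectors $\mathbf S_b^j\mathbf z$ are orthonormal, and $\mathbf P_b\mathbf W\mathbf P_b$ acts on them as the adjacency operator of a half-line. Consequently,
$$\mathbf x=\sum_{j\ge0}\rho^j\mathbf S_b^j\mathbf z\quad\text{satisfies}\quad(\lambda-\gamma\mathbf P_b\mathbf W\mathbf P_b)\mathbf x=\frac\gamma\rho\mathbf z,\qquad\|\mathbf x\|=r. \tag{13}$$

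*Proof of the lower bound in Theorem 3.1.* Use $B$ blocks, the values (11), and
$$\gamma=\tfrac15\min\{\Lambda,\delta/\sqrt B\},\qquad H=-\gamma W,\qquad g_b=-(\gamma/\rho)e_b .$$
The hypotheses give $\gamma\ge6\mu$. By (13) and Lemma A.2, $s_b^\star\rightsquigarrow\sum_j\rho^j\mathbf u_{b^{j+1}}$, and (12) holds whp. Moreover,
$$\|E\|\le\|H\|+\|A\|=\gamma(2\sqrt B+2+o(1))\le\delta\quad\text{whp}.$$
Lemma A.3 and (10) now give
$$T\ge\frac B{24}\sqrt{\frac\gamma{3\mu}}\,\ln\frac1{48\varepsilon}. \tag{14}$$
For $\varepsilon\le1/100$, this is at least a constant times $\min\{B\sqrt\kappa,B^{3/4}\sqrt{\delta/\mu}\}\log(1/\varepsilon)$.

Next use the same construction in block 1 alone, with $\gamma=\Lambda/5$ and $E=0$. In every other block take $H_b=\mu I$, $g_b=0$ and $\underline\lambda_b=0$. Then (14) with $B=1$ gives $\Omega(\sqrt\kappa\log(1/\varepsilon))$. The larger of the two lower bounds is $\Omega(\Psi\log(1/\varepsilon))$. $\square$

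*Proof of the lower bound in Theorem 3.2.* Let $W$ have blocks $0,1,\dots,B$, and set $\gamma=\Lambda/(10B)\ge6\mu$. On blocks $1,\dots,B$, take
$$H=\gamma(I-P_0)WP_0W(I-P_0),\qquad g_b=-\frac{\gamma(1-\rho)}\rho e_b,\qquad\underline\lambda_b=\mu,\qquad M_b=\frac{6\mu}r .$$
Then $H\succeq0$, and $\|H\|\le\gamma\|W\|^2\le9\gamma B$ whp. A product with $H$ can be simulated by two products with $W$.

Write $\mathbf p_j=\mathbf u_{b(0b)^j}$. By (5),
$$\mathbf H_b\mathbf p_0=\gamma(\mathbf p_0+\mathbf p_1),\qquad\mathbf H_b\mathbf p_j=\gamma(\mathbf p_{j-1}+2\mathbf p_j+\mathbf p_{j+1})\quad(j\ge1).$$
It follows that
$$(\mathbf H_b+3\mu)\sum_{j\ge0}(-\rho)^j\mathbf p_j=\frac{\gamma(1-\rho)}\rho\mathbf p_0 .$$
Lemma A.2 gives $s_b^\star\rightsquigarrow\sum_j(-\rho)^j\mathbf p_j$ and $\lambda_b^\star=3\mu+o(1)$.

We have $9\gamma B+4\mu\le\Lambda$. Also $\|E\|\le\Lambda$ whp, since both $H$ and $A$ lie between $0$ and $\Lambda I$. So the instance belongs to the stated class whp. Lemma A.3 gives (14) with $2T$ in place of $T$, and $B\sqrt{\gamma/\mu}=\sqrt{B\kappa/10}$. $\square$

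*Proof of Theorem 3.4.* Take $\gamma=\Lambda/5$, the values (11), and $\theta=1/(\rho r)$. Let
$$H=-\gamma\sum_bP_bWP_b-\gamma\theta\sum_{b<B}\big(P_{b+1}WP_b+P_bWP_{b+1}\big).$$
Set $g_1=-(\gamma/\rho)e_1$, and $g_b=0$ for $b>1$.

Each $\|P_{b+1}WP_b\|$ is at most $2\sqrt2+o(1)$, so $\|E\|\le6\gamma\theta$ whp. By (10),
$$r^{-2}=1-\rho^2\le2\sqrt{15/\kappa},\qquad\theta^2\le8\sqrt{15/\kappa}. \tag{15}$$
Hence $\|E\|\le7\Lambda\kappa^{-1/4}\le\delta$ whp.

Define
$$\mathbf z_1=\mathbf u_1,\qquad\mathbf s_b=\sum_{j\ge0}\rho^j\mathbf S_b^j\mathbf z_b,\qquad\mathbf z_{b+1}=\mathbf S_{b+1}\mathbf s_b/r .$$
Each $\mathbf z_b$ is a unit vector, and $\mathbf s_b$ uses only the letters $1,\dots,b$. If $s_b^\star\rightsquigarrow\mathbf s_b$, the fresh gradient of block $b+1$ has the limit
$$-\gamma\theta\,\mathbf S_{b+1}\mathbf s_b=-(\gamma/\rho)\mathbf z_{b+1}.$$
By (13), Lemma A.2 and induction, $s_b^\star\rightsquigarrow\mathbf s_b$ for every $b$, and (12) holds whp.

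The squared coefficients of $\mathbf s_b/r$ form a probability distribution on words. Under it, the length $X_b$ is a sum of $b$ independent geometric variables on $\{1,2,\dots\}$. Each has mean $r^2$ and variance at most $r^4$. Thus $\mathbb EX_b^2\le2(\mathbb EX_b)^2$, and the Paley–Zygmund inequality gives
$$\mathbb P(X_b>br^2/2)\ge1/8. \tag{16}$$

Simulate each query $Hv$ by the $B$ products $WP_1v,\dots,WP_Bv$. These can all be posed before any is answered. So $v_1,\dots,v_{iB}$ are $\mathcal F_{(i-1)B}$-measurable, and Lemma A.1(3) gives
$$C_{wb}(iB)\le C_w((i-1)B)+o(1).$$
Since $C_w(0)=0$ for $|w|\ge2$, after $T$ queries to $H$ we have $C_w(TB)=o(1)$ whenever $|w|>T+1$. By Lemma A.1(2), a bounded output is asymptotically orthogonal to each such $u_w$. We may assume the output is bounded, because an output of norm above $3r\sqrt B$ fails (2) whp.

Suppose that $T+1\le Br^2/4$. By (16), for each $b\ge B/2$ the words longer than $T+1$ carry at least $1/8$ of $\|\mathbf s_b\|^2$. Together they carry at least $1/16$ of $\sum_b\|\mathbf s_b\|^2$. Bessel's inequality on a large finite set of these words shows that the relative error exceeds $1/5$ whp. This contradicts (2). Hence $T>Br^2/4-1$, and (15) gives $r^2/4\ge\sqrt\kappa/31$. $\square$

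### A.4 The deterministic lower bound

We use a resisting oracle in the manner of Nemirovski and Yudin (1983). It hides the progress of one block by cancellation against other blocks. The blocks that cancel each other are regrouped on a binary schedule, as in the logarithmic method of Bentley and Saxe (1980).

*Proof of the lower bound in Theorem 3.3.* Take
$$\gamma=\min\{\Lambda/5,\ \delta/(14K)\}\ge6\mu,$$
the values (11), and $g_b=-(\gamma/\rho)e_b$. Suppose the budget is $T$. Fix a large $J>2T+1$, and give each block dimension $J+T+2$. The Hessian will be $H=-\gamma(S+S^\top)$, where $S$ starts at zero and is built during the run.

**Chains and groups.** Each block has an orthonormal chain $q_{b,0}=e_b,q_{b,1},\dots$, whose last vector is called *live*. To *advance* a live vector with a *link* $p$, append a unit vector $q^+$ in the same block and add $q^+p^\top$ to $S$. The vector $q^+$ is chosen orthogonal to all chain vectors and to all queries posed so far.

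Every chain vector is placed in one group when it is created, and stays there. The groups $\mathcal G_{-1},\mathcal G_0,\dots,\mathcal G_K$ are open at any time. Initially $\mathcal G_K=\{e_1,\dots,e_B\}$, and the others are empty.

For a group $\mathcal G$, project the queries $v_1,\dots,v_t$ onto $\operatorname{span}\mathcal G$. Let $R_{\mathcal G}^t$ be the orthogonal projector onto the span of the results. Members created after $v_t$ is posed do not change $R_{\mathcal G}^t$. If $q\in\mathcal G$ has $\|R_{\mathcal G}^tq\|^2\le\frac12$, its *link at time $t$* is
$$p=\frac{q-R_{\mathcal G}^tq}{1-\|R_{\mathcal G}^tq\|^2}.$$
This vector lies in $\operatorname{span}\mathcal G$, is orthogonal to $v_1,\dots,v_t$, and satisfies $\langle p,q\rangle=1$.

**The oracle.** When $v_t$ is posed, do the following.

1. Advance each live $q\in\mathcal G_k$ that has $\|R_{\mathcal G_k}^tq\|^2>\frac12$, using its link at time $t-1$. Put its successor in $\mathcal G_{k-1}$. Then answer $-\gamma(S+S^\top)v_t$.
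2. Let $k\le K$ be the largest integer such that $2^k$ divides $t$. Advance every live vector of $\mathcal G_{-1},\dots,\mathcal G_k$, using its link at time $t$. Close these groups, open empty ones in their place, and put all the successors in the new $\mathcal G_k$.

The group $\mathcal G_{-1}$ is empty whenever a query arrives. After either step, every live vector satisfies $\|R_{\mathcal G}^tq\|^2\le\frac12$, so all the links used are defined.

After the algorithm outputs $s$, advance every block once with its link at time $T$. Then keep advancing with $p=q$ until every chain ends at $q_{b,J}$. Choose all these final vectors orthogonal to $s$ as well, and place each in a group of its own.

Any term $q^+p^\top$ added after the answer to $v_t$ has both factors orthogonal to $v_t$. So all answers agree with the final $H$.

**The diagonal blocks.** A block whose live vector leaves $\mathcal G_k$ in step 1 stays at indices below $k$ until $\mathcal G_k$ closes. Hence each group contains at most one vector from each block. The link of a vector $q$ in block $b$ therefore satisfies $P_bp=q$, and
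$$P_bSP_b=\sum_{j<J}q_{b,j+1}q_{b,j}^\top .$$
Thus $H_b$ is $-\gamma$ times the adjacency matrix of a path, extended by zero, and $\|H_b\|\le2\gamma$.

As in (13), the gradient (3) at $\sum_{j\le J}\rho^jq_{b,j}$ tends to zero as $J\to\infty$, uniformly in the algorithm. By Lemma 2.2,
$$\Big\|s_b^\star-\sum_{j\le J}\rho^jq_{b,j}\Big\|\to0, \tag{17}$$
and (12) holds for large $J$.

**The coupling.** A group of index $k\ge0$ is open during at most $2^k$ queries, and its members are orthogonal to all earlier queries. Its projectors $R_{\mathcal G}^t$ during this period are nested and have rank at most $2^k\le2^K$. For the other groups the projectors used are zero.

Fix a group with members $q_i$. Choose an orthonormal sequence $f_1,f_2,\dots$ adapted to its nested projectors. The projector used in the link of $q_i$ is then $\sum_{j\le m_i}f_jf_j^\top$ for some $m_i\le2^K$.

The matrix $(\langle f_j,q_i\rangle)$ is a contraction. We bound its truncation to $j\le m_i$ by the Rademacher–Menshov argument. Split each set $\{1,\dots,m_i\}$ into dyadic intervals according to the binary expansion of $m_i$. For each of the $K+1$ possible lengths, the selected entries form submatrices with disjoint rows and disjoint columns. So the truncation has norm at most $K+1$.

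The denominators of the links are at least $\frac12$. The matrix whose columns are the links of one group therefore has norm at most $2(K+2)$. Different groups have orthogonal spans, and all successors are orthonormal, so $\|S\|\le2(K+2)$. It follows that
$$\|E\|\le\|H\|+\|A\|\le\gamma(4K+10)\le\delta .$$

**The number of advances.** Suppose a group of index $k\ge0$ has seen $m$ queries. The quantities $\|R_{\mathcal G}^tq\|^2$ are non-decreasing in $t$, and their sum over the group is at most $m$. So at most $2m$ of its members have been advanced in step 1. Summing over groups, step 1 makes at most $2(K+1)T$ advances.

For $k<K$, each block whose live vector has index at most $k$ has left the current $\mathcal G_{k+1}$ through step 1. There are at most $2^{k+2}$ such blocks. The same bound holds for $k=K$, since $B\le2^K$. Step 2 is run with a given $k$ at most $T/2^k$ times, so it makes at most $4(K+1)T$ advances in total.

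Let $n_b$ be the number of advances of block $b$ before the output. We have shown that $\sum_bn_b\le6(K+1)T$.

**The error.** The output is orthogonal to $q_{b,j}$ for $j>n_b$. By (17) and Jensen's inequality,
$$\frac{\|s-s^\star\|^2}{\|s^\star\|^2}\ge\frac1B\sum_b\rho^{2(n_b+1)}-o_J(1)\ge\rho^{2+12(K+1)T/B}-o_J(1),$$
where $o_J(1)\to0$ as $J\to\infty$. Since $J$ is arbitrary, (2) forces $2\varepsilon\ge\rho^{6(K+1)T/B}$. By (10),
$$T\ge\frac B{6(K+1)}\sqrt{\frac\gamma{3\mu}}\,\ln\frac1{2\varepsilon}.\qquad\square$$
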